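# Which causal structures separate quantum theory from post-quantum theories?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal graph is called *interesting* if its classical models obey constraints beyond conditional independence. Pienaar used a fine-grained entropic inequality to show that three exceptional graphs are interesting, which completed the classification of Henson, Lal and Pusey (HLP) up to six nodes. Interestingness only leaves room for a gap between physical theories. We prove that a gap exists in large classes of graphs of any size. First, no-signalling boxes produce non-quantum distributions in every graph whose observed independencies are not those of a latent-free graph. The same holds in every graph with two non-adjacent nodes that cannot be d-separated. Second, suppose a graph has at most six nodes, or at most two hidden common causes in each district. Then either it satisfies HLP's criterion and all theories agree, or it separates quantum theory from post-quantum theories. We also determine the exact fine-grained entropy cones of the three exceptional graphs, for classical and quantum sources and any number of settings.

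## I. Introduction

A Bell experiment can test two physical theories at once. Its causal structure limits the correlations that a classical source can produce. It also places a weaker limit on a quantum source [3], which the hypothetical Popescu–Rohrlich (PR) box exceeds [4]. Which other arrangements of causes and effects could be used to test quantum theory in this way?

HLP [2] associated four sets of distributions with each causal graph,

$$\mathcal C\subseteq\mathcal Q\subseteq\mathcal G\subseteq\mathcal I .$$

They consist of the distributions allowed by classical physics, by quantum theory, by some generalised probabilistic theory (GPT), and by the observed conditional independence (CI) relations alone. A graph is *interesting* if $\mathcal C\ne\mathcal I$. HLP gave a criterion that implies $\mathcal C=\mathcal I$ and conjectured that it is necessary. They verified this up to six nodes, except for their graphs #15, #16 and #20, which Pienaar then settled [1].

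Much more is now known about $\mathcal C$. Evans [5] showed that a graph is interesting whenever its CI relations are not those of a latent-free graph. Khanna, Ansanelli, Pusey and Wolfe [6] showed the same for *non-maximal* graphs (defined below), and classified almost all graphs with four observed nodes. Bellot [7] characterised the districts with at most two hidden causes that can classically realise every admissible conditional distribution. Khanna, Pusey and Colbeck [8], building on forthcoming work that they cite, concluded that $\mathcal C\neq\mathcal Q$ for all interesting graphs of up to six nodes.

None of these results limits $\mathcal Q$. The gap $\mathcal Q\ne\mathcal G$ is known for particular graphs, such as the Bell, instrumental [10] and bilocal [11] scenarios. In the three-variable scenario of Refs. [12,13], both PR boxes and quantum sources have been shown to beat classical sources, but we know of no earlier separation between the two.

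We strengthen Pienaar's theorem in three ways.

- **Theorem 1** replaces the conclusion $\mathcal C\ne\mathcal I$ by $\mathcal Q\ne\mathcal G$ in both of the general tests just quoted from Refs. [5,6]. It places no restriction on the graph.
- **Theorem 2** replaces Pienaar's inequality by a complete list of inequalities for each of the three graphs.
- **Theorem 3** shows that failing HLP's criterion, being interesting, and having $\mathcal Q\ne\mathcal G$ are equivalent. It covers all graphs of up to six nodes and all graphs in Bellot's class.

Sec. II fixes notation. Sec. III develops graphical tests for $\mathcal Q\neq\mathcal G$. Sec. IV treats fine-grained inequalities and the classification, and Sec. V concludes. Two purely graphical arguments are given in the Appendices.

## II. Definitions and statement of the problem

A *GDAG* $G$ is a directed acyclic graph with observed and unobserved nodes. Unobserved nodes may have parents. Observed variables take finitely many values, and an equality such as $\mathcal C=\mathcal I$ refers to all cardinalities.

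In a quantum model [2], each edge leaving an unobserved node carries a finite-dimensional quantum system, and each edge leaving an observed node carries a copy of its value. Unobserved nodes apply channels and observed nodes apply measurements. To construct distributions in $\mathcal G$ we use only classical randomness and bipartite no-signalling boxes, both of which are available in box-world [14].

**Definition 1: arrows, siblings and facets** (after Ref. [15]). For observed $X,Y$, write $X\to Y$ if there is a directed path from $X$ to $Y$ whose inner nodes, if any, are unobserved. We call this an *arrow*. Among observed nodes, "parent" and "child" refer to arrows, and no node is its own ancestor. Let $\Lambda(Y)$ be the set of unobserved nodes with such a path to $Y$.

- $X$ and $Y$ are *siblings*, $X\leftrightarrow Y$, if $\Lambda(X)\cap\Lambda(Y)\ne\emptyset$.
- $X$ *points into* $Y$ if $X\to Y$ or $X\leftrightarrow Y$.
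- Two nodes are *adjacent* if one points into the other.
- A *facet* is a maximal set of two or more observed nodes whose sets $\Lambda$ have a common element.
- A *district* is a connected component of the sibling relation.

The *canonical projection* of $G$ keeps the arrows and has one parentless unobserved node for each facet. It has the same observed d-separations as $G$.

**Definition 2: collider paths.** A *collider path* is a sequence of distinct observed nodes $X,C_1,\dots,C_k,Y$, with $k\ge1$, in which $X$ points into $C_1$, consecutive $C_i$ are siblings, and $Y$ points into $C_k$. It is *inducing* if every $C_i$ is an ancestor of $X$ or $Y$. It is *tight* if

- $X$ and $Y$ are non-adjacent;
- $X$ points into no $C_i$ with $i>1$, and $Y$ into no $C_i$ with $i<k$;
- non-consecutive $C_i$ are not siblings.

Two non-adjacent nodes are d-separated by some observed set exactly when no inducing path joins them [16]. We call $G$ *maximal* if every non-adjacent pair can be d-separated in this way. We call $G$ *DAG-like* if its observed d-separations are exactly those of a DAG with no unobserved nodes.

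**Definition 3: the HLP criterion** [2]. The following operations can only shrink $\mathcal C$:

1. deleting an edge;
2. deleting an isolated unobserved node;
3. adding an edge between the ends of a directed path whose inner nodes are unobserved;
4. adding an edge from $X$ to $Y$, when every node with an edge into $X$ has an edge into $Y$ and at least one such node is unobserved.

$G$ *satisfies the criterion* if these operations lead to a latent-free DAG with no more d-separations than $G$ has among its observed nodes. In that case $\mathcal C=\mathcal I$.

Our problem is to decide when $\mathcal Q\ne\mathcal G$. Three tools will recur.

*Circuits.* The *circuit* of a set $T$ of observed nodes consists of $T$ and $\Lambda(T)=\bigcup_{X\in T}\Lambda(X)$. Its only inputs are the values of the parents of $T$ outside $T$. The systems that it *passes to* another observed node $Y$ are those sent by $\Lambda(T)\cap\Lambda(Y)$ to the rest of the circuit of $Y$. Disjoint sets with no sibling pair between them have disjoint circuits. Once the values on all observed nodes are specified, disjoint circuits contribute separate tensor factors to the unnormalised state.

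*Cutting.* To *cut $X$ at $x$* is to feed the constant $x$ along every edge leaving $X$, whatever outcome $X$ shows. This does not change the probability of any event on which $X=x$. The device comes from Evans' e-separation [17]. In particular, a constant node can be cut and then deleted, without changing the arrows and sibling relations among the other nodes. In each construction below, all unmentioned nodes are constant and are deleted in this way.

*Cauchy–Schwarz.* Any two probability distributions $p,q$ satisfy

$$\sum_i\sqrt{p(i)q(i)}\le1,\quad\text{with equality only if }p=q. \tag{1}$$

## III. Graphical tests for a gap

We begin with the shortest inducing paths. These include the scenario of Refs. [12,13].

**Lemma 1: one collider.** If two non-adjacent nodes are joined by an inducing path $X,M,Y$, then $\mathcal Q\neq\mathcal G$.

*Proof:* Follow a directed path from $M$ until it first meets $X$ or $Y$; say it meets $Y$. Then $Y$ is not a parent of $M$, so $Y\leftrightarrow M$.

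Let $\mu_1=\mu_2=(\frac12,\frac14,\frac14)$ on $\{0,1,2\}$, and let $\mu_3$ be uniform on $\{0,1,2,3\}$. Let $X=(X_1,X_2,X_3)$, where $(X_1,X_2)$ is uniform on $\{01,02,10,20\}$ and $X_3$ is independent with distribution $\mu_3$. Then $X_m$ has distribution $\mu_m$, and $\sum_m\mu_m(X_m)=1$ always. Since $X$ points into $M$, we can arrange that $M$ knows $X$.

Give $M$ and $Y$ a box with inputs $x$ and $j\in\{1,2,3\}$. Its first output is $m$ with probability $\mu_m(x_m)$. Its second output is $x_j$ if $m=j$, and otherwise is drawn from $\mu_j$ conditioned on differing from $x_j$. The second output has distribution $\mu_j$ for every $x$, so the box is no-signalling. The nodes on the directed path copy $M$, and $Y$ uses the input $j=M$. The resulting $P\in\mathcal G$ has $Y=X_M$ and

$$P(M=m,\;X_m=i,\;Y=i)=\mu_m(i)^2 .$$

Suppose $P\in\mathcal Q$. Edges leaving a copy of $M$ can be made to leave $M$ instead, and the copies deleted. If $X\not\to M$, run the circuit of $M$ and let $R,S$ be the systems it passes to $X,Y$. If $X\to M$, run the circuit of $\{X,M\}$ and let $R$ be a copy of $X$ instead. Since $X$ and $Y$ are non-adjacent, $R$ and $S$ come from disjoint parts of the graph that have no inputs.

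The unnormalised states $\sigma_m$ of $RS$ for the outcomes $M=m$ therefore sum to a product $\rho=\rho_R\otimes\rho_S$. Restricting to supports, we take $\rho$ to be invertible. Given $m$, the values $X_m$ and $Y$ come from POVMs $\{K^m_i\}$ on $R$ and $\{L^m_i\}$ on $S$. Hence

$$\mu_m(i)^2=\operatorname{tr}\big[\sigma_m(K^m_i\otimes L^m_i)\big]\le \operatorname{tr}[\rho_RK^m_i]\,\operatorname{tr}[\rho_SL^m_i].$$

Take square roots and sum over $i$. By (1), equality holds and both factors on the right equal $\mu_m(i)$.

Put $\Theta_m=\sum_iK^m_i\otimes L^m_i$, so that $0\le\Theta_m\le1$. The equality just found gives $\operatorname{tr}[\sigma_n\Theta_m]=0$ for $n\neq m$, and $Y=X_M$ gives $\operatorname{tr}[\sigma_m(1-\Theta_m)]=0$. Thus $\Theta_m\sigma_n=\delta_{mn}\sigma_m$ and $\Theta_m\rho=\sigma_m$. As $\rho$ is invertible,

$$\Theta_1+\Theta_2+\Theta_3=1,\qquad\Theta_1\Theta_2=0 .$$

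Multiplying the first identity by $\rho_S$ and tracing out $S$ gives $\sum_{m,i}\mu_m(i)K^m_i=1$, which simplifies to $K^1_0+K^2_0=1$. So $K^1_1\le K^2_0$, and likewise $L^1_1\le L^2_0$. The positive operator $K^1_1\otimes L^1_1$ is then bounded by both $\Theta_1$ and $\Theta_2$, whose supports are orthogonal. It must vanish, which contradicts $\mu_1(1)^2>0$. $\Box$

For longer paths we use the random access code familiar from information causality [18]. Arbitrary arrows among the $C_i$, and from the $C_i$ to the endpoints, are allowed.

**Lemma 2: several colliders.** If $G$ has a tight collider path with $k\ge2$, then $\mathcal Q\ne\mathcal G$.

*Proof:* Write $C_0=X$ and $C_{k+1}=Y$. Let $E=C_m$ be the last of $C_1,\dots,C_k$ in a topological order. Reversing the path if necessary, assume $m<k$. Put $B=C_{m+1}$, and let $D$ be the list of all of $C_1,\dots,C_k$ except $E$.

For each $i\neq m$, let $C_i$ and $C_{i+1}$ share an independent uniform two-bit string $\lambda_i$. Set $X=\lambda_0$ and $Y=\lambda_k$, so that an arrow suffices to share these two strings. Each inner node other than $E,B$ outputs $C_i=\lambda_{i-1}\oplus\lambda_i$. The nodes $E$ and $B$ feed $\lambda_{m-1}=(a,s)$ and $\lambda_{m+1}=(f_0,f_1)$ into a no-signalling box. They output its answers, which are uniform bits subject to

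$$E\oplus B=f_a\oplus s. \tag{2}$$

In the resulting $P\in\mathcal G$, the variables $X,Y,D$ are uniform and independent. Given $D$, the string $(a,s)$ is a known shift of $X$, and $(f_0,f_1)$ is a known shift of $Y$.

Suppose $P\in\mathcal Q$. Call $C_0,\dots,C_{m-1}$ the left nodes and $C_{m+1},\dots,C_{k+1}$ the right nodes. By tightness the two sides have disjoint circuits, and every arrow between the sides starts in $D$.

*Step 1: we may assume $E$ has no children.* Cut $E$ at $0$, obtaining a distribution $P^*$. The marginal of $D$ is unchanged, because $D$ contains no descendant of $E$. The two sides now interact only through $D$, so $P^*(x,y|d)=p(x)q(y)$ for some $p,q$ depending on $d$.

For the eight pairs $(x,y)$ on which (2) requires $E=0$,

$$p(x)q(y)\ge P(x,y,E=0|d)=\tfrac1{16}.$$

These pairs form a 2-regular bipartite graph, so they contain a perfect matching. Applying (1) along the matching shows that $p$ and $q$ are uniform. Thus $E=0$ with certainty on these pairs. On the other pairs $E=0$ has probability zero, as it does in $P$. So $P^*=P$.

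*Step 2: $E$ can learn $Y$.* Let $R$ be the systems that the right circuit passes to $E$. Given $D=d$, the outputs of the left circuit are in a product state with $(Y,R)$. Also $Y\not\to E$. Fixing $d$ and $X$ therefore turns $E$ into a measurement of $R$, and by (2) this measurement reveals $f_a$.

Two different values of $Y$ give different values of some $f_a$. Hence the four states of $R$ given $(d,y)$ are pairwise orthogonal. Replace $E$ by a measurement of $R$, controlled by $D$, that distinguishes them. In the new model $E=Y$, while $D$ and $Y$ are distributed as before.

*Step 3: one bit is not enough.* Write $d=(b,d')$, where $b$ is the value of $B$. Cut $B$ at $b$ and ignore its outcome, obtaining a distribution $P_b$. The systems $R$ come from $\Lambda(E)\cap\Lambda(B)$. By tightness this set meets the circuit of no observed node other than $E$ and $B$, and its inputs are among the values $d'$. So $P_b(e,y|d')=p(e)q(y)$ for some $p,q$ depending on $d$. For each of the four values $y$,

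$$\tfrac14P(d)\le P_b(d')\,p(y)q(y).$$

By (1), $4P(d)\le P_b(d')$. Summing over $d'$ and the two values of $b$ gives $4\le2$, a contradiction. $\Box$

**Definition 4: squares.** A *square* is a collider path $A,E,D,F$ in which $A$ is not adjacent to $D$ and $F$ is not adjacent to $E$. The nodes $A$ and $F$ may be related in any way.

For squares we adapt Fritz's idea [9] of making each party announce its setting.

**Lemma 3: squares.** If a maximal GDAG contains a square, then $\mathcal Q\ne\mathcal G$. The same conclusion holds for the Triangle scenario.

*Proof:* Let $A,F$ be independent uniform bits, known to $E$ and $D$ respectively. Let $E=(A,e)$ and $D=(F,d)$, where $e\oplus d=AF$ is produced by a PR box. Suppose this distribution is quantum.

By maximality and Definition 4, neither $E$ nor $D$ has a child among the four nodes. Run the circuit of $\{A,F\}$, and let $R,S$ be the systems it passes to $E,D$. We claim that $I(R:FS|A)=0$. There are three cases.

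- If $A$ and $E$ are not siblings, then $R$ is trivial.
- If $A\leftrightarrow E$ and $A\to E$, then maximality prevents $F$ from pointing into $A$. The circuit of $A$, which emits $R$, is disjoint from the circuit of $F$, which emits $S$. They interact only through the value of $A$.
- If $A\not\to E$, then $E$ reads $A$ from $R$, so $H(A|R)=0$. If $A\not\to F$, put $W=FS$. Otherwise let $W$ be the systems that the circuit of $A$ passes to $F$. In both cases $FS$ is obtained from $AW$, and $I(R:W)=0$ because $E$ and $F$ are non-adjacent. Hence
$$I(R:FS|A)\le I(R:W|A)\le I(RA:W)\le I(R:W)+H(A|R)=0 .$$

By symmetry $I(S:AR|F)=0$. Together with $I(A:F)=0$, the chain rule gives $I(AR:FS)=0$. So $R$ could be prepared locally from $A$, and $S$ from $F$. The only other resource shared by $E$ and $D$ is the state prepared by $\Lambda(E)\cap\Lambda(D)$, which is independent of all of these. We would have a PR box in an ordinary quantum Bell experiment, contradicting Tsirelson's bound [3].

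In the Triangle scenario, let the third node output $(A,F)$. Then $I(R:S)=H(A|R)=H(F|S)=0$, so again $I(AR:FS)=0$ and the same contradiction follows. $\Box$

Every graph that is not DAG-like contains one of these configurations, by the following lemma. It is proved in Appendix A.

**Lemma 4.** A maximal GDAG with no square and no tight collider path with $k\geq2$ is DAG-like.

**Theorem 1: a general test.** If a GDAG is not maximal, or is not DAG-like, then $\mathcal Q\subsetneq\mathcal G$.

*Proof:* If $G$ is not maximal, take a shortest inducing path between two non-adjacent nodes. It is tight, since any shortcut would still be inducing. So Lemma 1 or Lemma 2 applies. If $G$ is maximal but not DAG-like, then by Lemma 4 either Lemma 2 or Lemma 3 applies. $\Box$

*Remark:* No test based on the CI relations alone can do better. A DAG-like graph has the same CI relations as a latent-free graph, in which all theories agree.

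## IV. Fine-grained inequalities and the classification

The three graphs of Ref. [1] have observed nodes $A,D,E,F$ and an arrow $A\to E$. An unobserved node $C$ has children $D,E$, and another, $B$, has children $D,F$. In addition, #15 has $A\to F$, #20 has $E\to F$, and #16 has both. Graph #16 is maximal and DAG-like, so it needs a further test.

### A. Derivation of the inequalities

A subscript $a$ means that a quantity is evaluated after the intervention $a$. When there are no arrows from $E$ to $F$, the inequalities below are those that Weilenmann and Colbeck found for the quantum bilocal scenario [11, Eqs. (20) and (21)]. We need to allow such arrows, as well as unobserved nodes with parents.

**Lemma 5: fine-grained inequalities.** Let $D,E,F$ be observed nodes such that $E$ and $F$ are not siblings and the only possible arrow among the three is $E\to F$. Let $a,b,c$ be interventions on all the other observed nodes that agree on the parents of $D$. Then every quantum model satisfies

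$$I_a(E:D)+I_b(F:D|E)\le H(D). \tag{3}$$

If $E\not\to F$, it also satisfies

$$I_a(E:D)+I_b(F:D)+I_c(E:F|D)\le H(D). \tag{4}$$

*Proof:* Run the circuit of $D$, and let $R,S$ be the systems it passes to $E,F$. The state of $DRS$ is the same for all three interventions, and $I(R:S)=0$. Since $D$ is classical,

$$H(D)\ge I(RS:D)=I(R:D)+I(S:DR).$$

The value $E$ is obtained from $R$, and $F$ from $S$ and $E$. Data processing gives $I_a(E:D)\le I(R:D)$ and

$$I_b(F:D|E)\le I_b(S:D|E)\le I_b(S:DE)\le I(S:DR).$$

This proves (3). For (4), expand $I(S:DR)=I(S:D)+I(R:S|D)$ and apply data processing to each term. $\Box$

Pienaar's classical inequality reads

$$I_0(E:D)-I_0(F:D)+I_1(F:D)-I_1(E:D)\le H(D).$$

It follows from (3), because $I_1(F:D)-I_1(E:D)\le I_1(F:D|E)$. It therefore holds for quantum sources in all three graphs. Our derivation avoids the relation $(D\perp F|BA)$ used in Ref. [1], which is not a d-separation when $E\to F$ is present.

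### B. Completeness

The *fine-grained vector* of a distribution lists $H_a(T)$ for every value $a$ of $A$ and every $T\subseteq\{D,E,F\}$. For binary $A$ and classical sources, Shannon-type constraints of this kind have been obtained by computer in Ref. [19].

**Theorem 2: the exact cones.** Let $A$ take any finite number of values. In each of the three graphs, the classical and the quantum fine-grained vectors generate the same closed convex cone. This cone is defined by the elementary inequalities for each $a$, the requirement that $H_a(D)$ not depend on $a$, and

- for #16 and #20: inequality (3) for all $a,b$;
- for #15: the equations $I_a(E:F)=0$ and inequality (4) for all $a,b,c$.

*Proof:* Quantum vectors satisfy these conditions by Lemma 5 and d-separation. The conditions define a rational polyhedral cone, so it suffices to realise classically a multiple of each rational point.

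We use the standard decomposition of three-variable entropy vectors [20]. For fixed $a$, put

$$t=\max\{0,\ I_a(D:E|F)-I_a(D:E)\}.$$

Subtract $t$ times the vector of three uniform bits with zero sum. All seven regions of the remaining information diagram are non-negative. The remainder is therefore the vector obtained by giving $n_T$ shared bits to each non-empty subset $T$ of the three nodes. After scaling, all these numbers are integers, and

$$I_a(E:D)=n_{DE}+n_{DEF},\qquad I_a(F:D|E)=n_{DF}+t .$$

*Graphs #16 and #20.* Put $x=\max_aI_a(E:D)$. Let $D$ consist of $x$ bits from $C$ and $H(D)-x$ bits from $B$. Given $a$:

- $E$ outputs $n_{DE}+n_{DEF}$ of the bits from $C$, and $F$ repeats $n_{DEF}$ of them.
- $F$ outputs $n_{DF}$ of the bits from $B$.
- For each of $t$ further bits $\beta$ from $B$, $E$ outputs a fresh bit $r$ and $F$ outputs $r\oplus\beta$. By (3) there are enough bits from $B$.
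- The remaining $n_E$, $n_F$ and $n_{EF}$ bits are fresh, and $F$ copies the shared ones from $E$.

In #20, $E$ also outputs $a$ so that $F$ can read it. This changes no fine-grained entropy.

*Graph #15.* Here $n_{EF}=n_{DEF}=0$ and $t=I_a(E:F|D)$. Let $x,y,z$ be the maxima of the three terms on the left of (4). Let $D$ consist of $x$ bits from $C$, $y$ bits from $B$, $z$ sums of a bit from $C$ and a bit from $B$, and $H(D)-x-y-z\geq0$ private bits. Given $a$, $E$ outputs $n_{DE}$ bits of the first kind and $F$ outputs $n_{DF}$ of the second. Each outputs its own summand for $t$ bits of the third kind, together with its private bits. $\Box$

So no linear inequality in these entropies distinguishes classical from quantum sources in the three graphs. Inequality (3) does, however, distinguish quantum sources from boxes.

### C. The classification

**Definition 5: switches.** A *switch* consists of distinct nodes $A\to E\leftrightarrow D\leftrightarrow F$ such that

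- $A\not\to D$, and $A$ is a sibling of none of the other three;
- $E$ and $F$ are not siblings;
- the only possible arrow among $D,E,F$ is $E\to F$.

Each of #15, #16 and #20 is a switch. The notion is close to Bellot's "two-sided blindness" [7].

**Lemma 6: switches.** If $G$ contains a switch, then $\mathcal Q\neq\mathcal G$.

*Proof:* Let $A$ be a uniform bit, and let $F$ be an independent uniform bit shared with $D$. Let $E\oplus D=AF$ be produced by a PR box.

In a quantum model, the circuit of $A$ is disjoint from the other circuits. It therefore acts as a classical channel from the parents of $A$, which lie in $\{D,F\}$. Since $A,D,F$ are uniform and independent, this channel outputs a uniform bit on every input. So intervening on $A$ is the same as conditioning on it. But then $I_0(E:D)=I_1(F:D|E)=H(D)=1$, which violates (3). $\Box$

**Theorem 3: the classification.** Suppose that every district of $G$ contains at most two facets, or that $G$ has at most six nodes. The following are equivalent:

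(a) $G$ fails the HLP criterion.

(b) $\mathcal C\neq\mathcal I$.

(c) $\mathcal Q\ne\mathcal G$.

(d) $G$ is not maximal, or contains a square or a switch, or its canonical projection is the Triangle scenario.

*Proof:* Theorem 1 and Lemmas 3 and 6 give (d)⇒(c). The inclusions between the four sets give (c)⇒(b), and HLP proved (b)⇒(a). Appendix B shows that $G$ satisfies the criterion whenever (d) fails. $\Box$

## V. Conclusions

Pienaar's theorem identified the graphs of up to six nodes in which physical theories might differ. In every one of them, box-world produces a distribution that quantum theory cannot. The same is true of every interesting graph with at most two facets per district, and of every graph that is non-maximal or not DAG-like. Combined with Ref. [8], this gives $\mathcal C\subsetneq\mathcal Q\subsetneq\mathcal G$ for all interesting graphs of up to six nodes.

We have not classified all graphs. Those that remain are maximal and DAG-like, and have a district with three or more facets. Our results also leave open, beyond six nodes, which graphs have $\mathcal C\neq\mathcal Q$.

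## Appendix A: Proof of Lemma 4

We first record a consequence of known results, which Appendix B also uses.

**Lemma 7.** Let $G$ be maximal, and let $H$ be a latent-free DAG with the same adjacencies. If the observed d-separations of one are contained in those of the other, then they coincide.

*Proof:* The observed d-separations of $G$ are those of a maximal ancestral graph with the same adjacencies [16], and $H$ is itself such a graph. Two maximal ancestral graphs with the same adjacencies are equivalent if they agree on which nodes are colliders in unshielded triples and on their common discriminating paths [21]. In either configuration the endpoints are non-adjacent. The node in question lies in every set separating them if it is a non-collider, and in none if it is a collider [21]. By hypothesis some set separates the endpoints in both graphs, so the graphs agree. $\Box$

Now let $G$ be as in Lemma 4. Write $X\prec Z$ if $X\leftrightarrow Z$ and some *witness* $Y\ne X$, non-adjacent to $X$, points into $Z$. By maximality, $Z$ is then an ancestor of neither $X$ nor $Y$. As there is no square, $X\prec Z$ and $Z\prec X$ cannot both hold.

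In the three claims below, $X\prec Z$ with witness $Y$.

**(A1)** *If $T\neq Z$ points into $X$ but not into $Z$, then $Z\to T$, and $X\prec T$ with witness $Y$.*

The collider path $Y,Z,X,T$ is not a square, so $Z\to T$. It is not tight, so $T$ is adjacent to $Y$. Being a child of $Z$, the node $T$ is a parent of neither $X$ nor $Y$. So $T\leftrightarrow X$ and $Y$ points into $T$.

In the next two claims, $W$ is a sibling of $Z$ that is either $X$ or an ancestor of $X$.

**(A2)** *Every $T\ne Z$ that points into $W$ is adjacent to $Z$.*

Otherwise $Z\prec W$ with witness $T$, so $W\neq X$. Apply (A1) to this relation and the node $X$. Either $T$ points into $X$, or $X$ points into $W$. In the second case $T,W,X$ is an inducing path, so $T$ is adjacent to $X$. As $W$ is not an ancestor of $T$, again $T$ points into $X$. Now (A1) for $X\prec Z$ makes $T$ adjacent to $Z$, a contradiction.

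**(A3)** *If two non-adjacent nodes point into $W$, then both point into $Z$.*

By (A2), neither equals $Z$ and both are adjacent to $Z$. Suppose one of them, $T$, does not point into $Z$. Then $Z\to T$. Since $Z$ is not an ancestor of $X$, we have $T\leftrightarrow W$, so $T\prec W$. If $W=X$, then (A1) gives $W\prec T$, which is impossible.

So $W$ is an ancestor of $X$. Apply (A2) to $T\prec W$ and the ancestor $Z$ of $T$. It shows that $X$ is adjacent to $W$. Hence $Y\ne W$, and $Y$ is adjacent to $W$ too. By maximality they do not both point into $W$. Let $X'$ be one that does not, so that $W\to X'$. It is not a parent of $Z$, since $W$ is not an ancestor of $T$. Hence $X'\prec Z$.

The collider path $T,W,Z,X'$ is not tight, so $T$ and $X'$ are adjacent. An arrow between them would make $Z$ an ancestor of $X'$, or $W$ an ancestor of $T$. So $T\leftrightarrow X'$. Two applications of (A1) now give $X'\prec T$ and $T\prec X'$, a contradiction.

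*There is no cycle made of arrows and $\prec$-steps.* Otherwise take one with the fewest $\prec$-steps. It has at least two. Let $S\prec W$ and $X\prec Z$ be consecutive ones, so that $W$ is $X$ or an ancestor of $X$. If $W$ is an ancestor of $Z$, the step $X\prec Z$ can be removed. If not, apply (A2) repeatedly, going back along the directed path from $W$ to $X$. Each node on it is adjacent to $Z$, but is neither a parent nor a child of $Z$, so it is a sibling of $Z$. Then (A3) gives $S\to Z$ or $S\prec Z$, which again removes a step.

We can therefore order the observed nodes compatibly with both the arrows and $\prec$. Let $H$ be the DAG that orients every adjacency by this order.

Suppose $X$ is joined to an earlier non-neighbour by a collider path through earlier nodes. A shortest such path is tight, so it has a single inner node $Z$. Then $X\prec Z$, contradicting the order. By the ordered local Markov property [22], each node is thus d-separated in $G$ from its earlier non-neighbours by its earlier neighbours. These relations generate all d-separations of $H$ under the semi-graphoid axioms [23], and Lemma 7 completes the proof. $\Box$

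## Appendix B: Verifying the HLP criterion

Let $G$ be as in Theorem 3, and suppose (d) fails. Operations 1–3 of Definition 3 turn $G$ into its canonical projection. We now eliminate the unobserved parents of one observed node at a time. (Bellot [7] also uses a peeling argument for the classical problem.) Arrows, siblings and ancestors below always refer to $G$.

Let $U$ be the set of observed nodes not yet treated, and $\bar U$ its complement. For $v\in U$, let $N(v)$ be the set of its neighbours in $U$ that are not its children. Call $v$ *peelable* if

- $N(v)$ is empty, or lies together with $v$ in one facet; and
- every neighbour of $v$ in $\bar U$ is adjacent to every member of $N(v)$.

To peel $v$, delete all edges into it except those from $\bar U$ and from the unobserved node of that facet. Add edges from $v$ to $N(v)$ by operation 4. Then delete the remaining unobserved edge into $v$, and move $v$ to $\bar U$.

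Inductively, each peeled node has an edge to all its later neighbours, which is why operation 4 applies. In the original graph $G$, each node of $\bar U$ points into all its neighbours in $U$.

If every node can be peeled, we obtain a latent-free DAG $H$ with the adjacencies of $G$. All its distributions lie in $\mathcal C$. By completeness of d-separation [23], every observed d-separation of $G$ holds in $H$. Lemma 7 then shows that the criterion is satisfied. It remains to find a peelable node whenever $U\ne\emptyset$.

If $G$ has at most six nodes and a district with three or more facets, it has three observed nodes and each pair is a facet. As it is not the Triangle scenario, some node has a child. Peel that node, and then the other two. From now on each district has at most two facets.

For $v\in K\subseteq U$, let $J_K(v)$ be the set of nodes outside $K$ that point into $v$.

**(B1)** *Let $v,w\in K$ be siblings, and let $K$ contain all their siblings in $U$. Then one of $J_K(v)$, $J_K(w)$ contains the other. If $v$ is an ancestor of $w$, then $J_K(v)\subseteq J_K(w)$.*

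Let $u\in J_K(v)\setminus J_K(w)$. If $u$ is adjacent to $w$, then $w\to u$ and $u\in U\setminus K$. So $u\to v$, and $w$ is an ancestor of $v$. Now suppose $v$ is an ancestor of $w$. Then $u,v,w$ would be an inducing path between non-adjacent nodes, so no such $u$ exists. If neither is an ancestor of the other, incomparable sets would give a square.

Choose $s\in U$ with no parent in $U$. Let $K$ be its connected component under the sibling relation within $U$, and write $J=J_K$. Note that $J(s)\subseteq\bar U$. If $K=\{s\}$, or $K$ lies in one facet, then by (B1) a node of $K$ with smallest $J$ is peelable.

Otherwise $K=L\cup M\cup R$, where $M$ lies in both facets, $L$ only in the first, and $R$ only in the second. All three parts are non-empty. Choose $x\in M$ with smallest $J(x)$. By (B1), each $w\in L\cup R$ is either *early*, meaning $J(w)\subseteq J(x)$, or *late*, meaning $J(w)\supsetneq J(x)$.

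**(B2)** *If $e$ is late, $f$ lies in the other one of $L,R$, and $f\not\to e$, then $x\to e$ or $x\to f$.*

Suppose not, and take $u\in J(e)\setminus J(x)$. As $u$ does not point into $x$, it lies outside the district, and $u\to e$. By (B1), $e$ is not an ancestor of $x$. If $f\not\to x$, then $u,e,x,f$ is a switch. If $f\to x$, then $e$ and $f$ are non-adjacent. By maximality $x$ is not an ancestor of $e$, so $x\not\to u$ and $u,e,x,f$ is a square.

**(B3)** *An early node $w$ has no late parent $p$.*

If both lie in $L$, or both in $R$, this follows from (B1). Otherwise (B2) makes $x$ an ancestor of $w$. For $u\in J(p)\setminus J(x)$, the path $u,p,x,w$ is then inducing, so $u$ is adjacent to $w$. As $u$ is an ancestor of $w$ outside the district, $u\to w$. Thus $u\in J(w)\subseteq J(x)$, a contradiction.

There are now three cases.

*Case 1: some early node $w$ has no parent in $U$.* Say $w\in L$, and put $K'=L\cup M$. By (B1) we can choose $v\in L$ such that $J_{K'}(v)\subseteq J_{K'}(l)$ for all $l\in L$. Then

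$$J_{K'}(v)\subseteq J_{K'}(w)=J(w)\subseteq\bar U\cap J(x).$$

So $N(v)\subseteq K'$, and each neighbour of $v$ in $\bar U$ points into all of $K'$. Hence $v$ is peelable.

In the other two cases $s$ is late or lies in $M$, so $J(x)\subseteq J(s)\subseteq\bar U$.

*Case 2: there is no early node.* Then $J(x)\subseteq J(w)$ for all $w\in K$. By (B2), $x$ is a parent of all of $L$ or of all of $R$. So $x$ is peelable.

*Case 3: there are early nodes, and each has a parent in $U$.* Such a parent lies in $K$, and by (B3) it is early or lies in $M$. So every early node has an ancestor in $M$, and (B1) gives $J(x)\subseteq J(w)$ for all $w\in K$.

Take an early node $v$ with no early parent, say $v\in L$. It has a parent $m\in M$. For each $r\in R$, the path $r,m,v$ is inducing, so $r$ is adjacent to $v$. As $r$ is neither a sibling nor a parent of $v$, it is a child. Hence $N(v)\subseteq L\cup M$ and $J(v)=J(x)$, so $v$ is peelable. $\Box$
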